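# A Short Proof for Single Parameter Inference in Non-sparse Logistic Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the moment test of Shi and Zhang has asymptotically exact size. It uses one Chernoff bound and one scalar inequality, and it allows weaker conditions on sparsity and dimension. The same argument gives the power property. Examples show why two conditions used in the original proof must be stated explicitly.

## 1 Introduction

Logistic regression is often applied with many more covariates than observations. Testing one coefficient is then difficult, especially when the other coefficients are not sparse and cannot be estimated consistently.

For sparse models the problem is well understood. Van de Geer et al. (2014) obtained confidence intervals by debiasing the Lasso. Ma et al. (2021) developed global and simultaneous tests for the logistic link.

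For non-sparse linear models, Zhu and Bradic (2016, 2018a, 2018b) tested the correlation between two residuals, only one of which has to be estimated well. Shi et al. (2022) treated groups of coefficients. Shah and Bühlmann (2019) studied a similar statistic based on the square-root Lasso. Shi and Zhang (2022) carried the method over to a linearized logistic model. Their main result, Theorem 1, says that the test has asymptotically exact size.

The existing proofs draw on general theory. Shi and Zhang use an oracle inequality and a plug-in Gaussian approximation theorem (Zhu and Bradic 2016, Theorems 4 and 3), together with a separate lemma on variance estimation. The closest linear-model argument, in Zhu and Bradic (2018a), obtains a restricted eigenvalue condition from the random matrix theorem of Rudelson and Zhou (2013). Shah and Bühlmann (2019) take the estimation rate and the consistency of the variance estimator as hypotheses, and refer to Lasso theory for them.

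In this paper we prove the theorem without these results. First, a Chernoff bound controls inner products of columns. Then the normalized $\ell_1$ error $L$ for an $s$-sparse coefficient satisfies
$$L^2\le O_p\big(s\sqrt{n^{-1}\log p}\big)\,L(1+L).$$
Finally, this one bound handles the bias, by Hölder's inequality, and the variance estimator, by the triangle inequality. The sparsity condition improves from $o(\sqrt{n/\log^3p})$ to $o(\sqrt n/\log p)$, and the dimension condition from $\log p=o(\sqrt n)$ to $\log p=o(n)$.

The ingredients are classical, and our contribution is the shorter route. The split into a Gaussian term and a bias is due to Zhu and Bradic and is also used by Shi and Zhang. The cone inequality is as in Candès and Tao (2007). The entrywise comparison of Gram matrices comes from van de Geer and Bühlmann (2009, Section 10.1). Koltchinskii (2009) also analysed the Dantzig selector without random matrix bounds.

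Section 2 recalls the test, Section 3 states its size and power properties, and Section 4 examines the assumptions through examples. The proofs are in the Supplement.

## 2 Single parameter significance test

### 2.1 Notations

We write $\|\cdot\|_q$ for the $\ell_q$ norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\|B\|_{\max}=\max_{j,k}|B_{jk}|$. The sub-Gaussian norm of a random variable is $\|x\|_\psi=\inf\{t>0:Ee^{x^2/t^2}\le2\}$. Limits are taken as $n,p\to\infty$ with
$$r=\sqrt{n^{-1}\log p}\to0.$$
Constants do not depend on $n$, and "w.h.p." means with probability tending to one.

### 2.2 Model and hypothesis

The observations $(X_i,y_i)\in\mathbb R^p\times\{0,1\}$, $i\le n$, are i.i.d. with
$$y_i=f(\beta^TX_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid X_i)=0,\qquad f(t)=\frac{e^t}{1+e^t}.\tag{2.1}$$
Here $\beta=(\beta_*,\theta_*)$, and $\theta_*\in\mathbb R^{p-1}$ may be dense. For a given $\beta_0$, the problem is to test
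$$H_0:\beta_*=\beta_0\quad\text{against}\quad H_1:\beta_*\ne\beta_0.\tag{2.2}$$

A pilot logistic Lasso estimator $\hat\beta$ is computed from an independent sample $\mathcal D_1$. We condition on $\mathcal D_1$, so $\hat\beta$ is fixed. Put $(z_i,W_i^T)^T=\dot f(\hat\beta^TX_i)X_i$, and stack these into $Z\in\mathbb R^n$ and $W\in\mathbb R^{n\times(p-1)}$.

The linearized response of Shi and Zhang absorbs the unobserved Taylor remainder, so it equals $Z\beta_*+W\theta_*+\varepsilon$ exactly. We keep their definition. Subtracting $Z\beta_0$ gives the pseudo-response $V$, and their reconstructed model is
$$V=Z\gamma_*+W\theta_*+\varepsilon,\qquad Z=W\pi+U,\qquad\gamma_*=\beta_*-\beta_0.\tag{2.3}$$
Eliminating $Z$ gives
$$V=W\vartheta+\xi,\qquad\vartheta=\theta_*+\gamma_*\pi,\qquad\xi=\gamma_*U+\varepsilon.\tag{2.4}$$
Under $H_0$ we have $\vartheta=\theta_*$ and $\xi=\varepsilon$. Let $\sigma_u^2,\sigma_\varepsilon^2,\sigma_\xi^2$ be the second moments of $u_1,\varepsilon_1,\xi_1$, and set
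$$\rho_1=\sigma_\xi/(Ev_1^2)^{1/2},\qquad\rho_2=\sigma_u/(Ez_1^2)^{1/2}.$$

### 2.3 Modified Dantzig Selector

Fix a constant $\rho_0\in(0,1)$ and a tuning parameter $\eta$. For a response $Y\in\mathbb R^n$, the Modified Dantzig Selector (MDS) of Zhu and Bradic (2018a) minimizes $\|b\|_1$ over $(b,\rho)\in\mathbb R^{p-1}\times[\rho_0,1]$ subject to
$$\|W^T(Y-Wb)\|_\infty\le\eta\rho\sqrt n\,\|Y\|_2,\qquad Y^T(Y-Wb)\ge\tfrac12\rho_0\rho\|Y\|_2^2.\tag{2.5}$$
Ties are broken by a measurable rule depending only on $(Y,W)$. The choices $Y=V$ and $Y=Z$ give $\tilde\theta$ and $\tilde\pi$. All proofs remain valid if $\rho$ is instead held at $\rho_1$ and $\rho_2$, respectively.

Let $R=Y-Wb$ be the residual of any feasible point, with $Y\ne0$. The second constraint and the Cauchy–Schwarz inequality give $\|R\|_2\ge\rho_0\rho\|Y\|_2/2>0$. The first constraint then gives
$$\|W^TR\|_\infty/\|R\|_2\le2\eta\sqrt n/\rho_0.\tag{2.6}$$

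### 2.4 Test statistic

With $\hat e=V-W\tilde\theta$ and $\hat U=Z-W\tilde\pi$, define
$$a=\hat e/\|\hat e\|_2,\qquad T_n=\hat U^Ta,\qquad\hat Q=\|\hat U\|_2^2/n.\tag{2.7}$$
The test rejects when $|T_n|>\hat Q^{1/2}\Phi^{-1}(1-\alpha/2)$. If $\hat e$ is zero or undefined, let $a$ be a fixed unit vector. If $\tilde\pi$ is undefined, do not reject. We show below that these cases have vanishing probability.

## 3 Theoretical results

### 3.1 Size property

We state the conditions for the reconstructed model, and then compare them with those of Shi and Zhang.

**Assumption 3.1.** In (2.3) the rows $(W_i,u_i,\varepsilon_i)$ are i.i.d. and $\sigma_u,\sigma_\varepsilon>0$. For some constants $\kappa,K,\nu>0$:

(i) $\Gamma=E(W_1W_1^T)$ satisfies $\lambda_{\min}(\Gamma)\ge\kappa$ and $\max_j\Gamma_{jj}\le\nu$, and $\|x^TW_1\|_\psi\le K\|x\|_2$ for all $x$;

(ii) $E(\varepsilon_1\mid W_1,u_1)=0$, $\|\varepsilon_1\|_\psi\le K\sigma_\varepsilon$ and $\max_jE(W_{1j}^2\varepsilon_1^2)\le\nu\sigma_\varepsilon^2$;

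(iii) $U\sim N(0,\sigma_u^2I_n)$ is independent of $W$ and, under $H_0$, of $(V,W)$;

(iv) $\rho_1,\rho_2\ge\rho_0$, $\eta=O(r)$ and $\liminf\eta/r>\sqrt{2\nu}$;

(v) $s_\pi=\|\pi\|_0=o(\sqrt n/\log p)$.

No sparsity is required of $\theta_*$.

**Theorem 1.** *Suppose that Assumption 3.1 holds and $n,p\to\infty$ with $\log p=o(n)$. Under $H_0$, $T_n/\hat Q^{1/2}$ converges in distribution to $N(0,1)$. In particular, for every $\alpha\in(0,1)$,*
$$P\big(|T_n|>\hat Q^{1/2}\Phi^{-1}(1-\alpha/2)\big)\to\alpha.\tag{3.1}$$

Conditions (i) and (ii) follow from the hypotheses of Shi and Zhang.

**Proposition 1.** *In (2.1), let $X_i\sim N(0,\Sigma)$, with the eigenvalues of $\Sigma$ in $(c,d)$ for constants $c,d>0$. Suppose that $u_1$ is centred Gaussian and uncorrelated with $W_1$, that $\rho_1,\rho_2\ge\rho_0$, and that the scalars $\beta_0,\beta_*$ are bounded. Then $\hat\beta=0$, $U$ is independent of $W$, and (i) and (ii) hold for any constant $\nu\ge\max_j\Sigma_{jj}/16$. If $\beta_0=0$, then (iii) also holds.*

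Their condition $s_\pi=o(\sqrt{n/\log^3p})$ implies (v). Hence Theorem 1 contains their Theorem 1, once two conditions used in their proof are made explicit.

1. *Independence.* They describe $U$ as uncorrelated with $(V,W)$, but their Section 2.4 and their proof use independence, as in (iii). For $\beta_0=0$ the two readings agree, by Proposition 1. For every fixed $\beta_0\ne0$ the weaker reading makes (3.1) false (Section 4.2).

2. *The constant in $\eta\asymp r$.* Their proof relies on $\|W^TU\|_\infty\le n\eta\sigma_u$. For $\Sigma=I$, the entries of $W^TU$ given $U$ are i.i.d. $N(0,\|U\|_2^2/16)$. The inequality therefore fails w.h.p. if $\limsup\eta/r<1/\sqrt8$, which is exactly the threshold in (iv). Their recommended $\eta=0.5r$ exceeds the threshold for all designs with unit variances. We make no claim of validity below it, and for a small enough constant the MDS does not exist (Section 4.3).

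The conclusion $\hat\beta=0$ shows that exact Gaussianity of $U$ is a restrictive hypothesis in the logistic model. Our proof of Theorem 1 does not use this conclusion, and covers general sub-Gaussian $W$.

Applying Theorem 1 at the true value gives confidence sets.

**Corollary 1.** *If Assumption 3.1 holds with $\beta_0=\beta_*$, then the set of values $\beta_0$ that are not rejected contains $\beta_*$ with probability tending to $1-\alpha$.*

### 3.2 Power property

**Assumption 3.2.** Assumption 3.1 holds, and $\|\theta_*\|_0=o(\sqrt n/\log p)$.

Under $H_1$, the ratio $\rho_1$ refers to $\sigma_\xi$. This is the noise level used in the power proof of Shi and Zhang.

**Theorem 2.** *Suppose that Assumption 3.2 holds and $\log p=o(n)$. If $\sqrt n\,|\gamma_*|\sigma_u/\sigma_\varepsilon\to\infty$, then the rejection probability tends to one for every $\alpha\in(0,1)$.*

In the setting of Proposition 1 we have $\sigma_u^2\ge c/16$ and $\sigma_\varepsilon\le1/2$, so $\sqrt n\,|\gamma_*|\to\infty$ suffices. Theorem 2 of Shi and Zhang requires $|\gamma_*|$ to be at least of order $\sqrt{n^{-1}\log p}$.

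## 4 Examples

Throughout this section $X_i\sim N(0,I_p)$. The examples are not needed for the proofs.

### 4.1 A dense model

Let $p\ge n$, $\beta_0=0$ and $\beta=(0,3/\sqrt p,\dots,3/\sqrt p)$. Take $\eta=r/2$ and $\rho_0=0.01$, and compute the pilot from $n$ observations with Lasso penalty $r$.

The logistic score at zero is $n^{-1}\sum_iX_i(y_i-1/2)$. By Gaussian integration by parts its mean is $\beta\,E\dot f(\beta^TX_1)$, which has sup norm $o(r)$. Lemma 1 of the Supplement, with $q=1/4$ and $A=3/4$, and a union bound show that the score has sup norm below $r$ w.h.p. Hence $\hat\beta=0$ w.h.p., as in the linear example of Zhu and Bradic (2018b, Section 1.2).

On this event $\pi=0$, $U$ is Gaussian and $\rho_2=1$. Also $\rho_1>0.1$, because $Ev_1^2<1$ and $\sigma_\varepsilon^2\ge\dot f(3)/2$. Proposition 1 and Theorem 1 therefore give (3.1) unconditionally, with every nuisance coefficient nonzero.

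### 4.2 Uncorrelated errors are not enough

Fix $\beta_0\ne0$ and $k\in\mathbb R$. Let $\beta=(\beta_0,0,\dots,0)$, $\hat\beta=(k,0,\dots,0)$ and $\eta=r/2$, and write $x$ for the first coordinate of $X_1$. Then $H_0$ holds, $\pi=0$, $V=\varepsilon$ and $\rho_1=\rho_2=1$. The error $u_1=x\dot f(kx)$ is uncorrelated with $(v_1,W_1)$.

Apply Lemma 1 with $q=1/16$ to the products of $W_{1j}$ with $u_1/\sigma_u$ and with $\varepsilon_1/\sigma_\varepsilon$. It shows that $(0,1)$ is feasible in both programs w.h.p., so $\tilde\pi=\tilde\theta=0$ w.h.p. The central limit theorem gives
$$\frac{T_n}{\hat Q^{1/2}}\to N(0,\tau^2),\qquad\tau^2=\frac{E[u_1^2\dot f(\beta_0x)]}{Eu_1^2\;E\dot f(\beta_0x)}.$$

For $k=0$, $U$ is exactly Gaussian. Yet $\tau^2<1$, because $x^2$ increases and $\dot f(\beta_0x)$ decreases strictly in $|x|$. Thus (3.1) fails.

A perfect pilot does not help. For $k=\beta_0$ and $|\beta_0|\to\infty$, the ratio $E[u_1^2\dot f(\beta_0x)]/Eu_1^2$ tends to $\int t^2\dot f^3\big/\int t^2\dot f^2>0$, while $E\dot f(\beta_0x)\to0$. Hence $\tau^2\to\infty$.

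### 4.3 The tuning constant cannot be arbitrary

Let $\hat\beta=0$ and $p-1=n^2$, so that $G=4W$ has i.i.d. $N(0,1)$ entries. For a fixed unit vector $x$ and large $n$,
$$P\big(\|G^Tx\|_\infty\le\sqrt{\log n}\big)\le(1-n^{-2/3})^{n^2}\le e^{-n^{4/3}}.$$
The unit sphere has a $1/n$-net with at most $(3n)^n$ points, and w.h.p. every column of $G$ has norm at most $n$. So w.h.p. $\|G^Tx\|_\infty\ge\sqrt{\log n}-1$ for all unit $x$.

If $\eta=\rho_0r/16$, a feasible point would give, by (2.6), a unit $x$ with $\|G^Tx\|_\infty\le\frac12\sqrt{\log p}\sim\sqrt{(\log n)/2}$. Both programs are therefore infeasible w.h.p.

## 5 Conclusion

The size and power properties of the moment test follow from a Chernoff bound and one inequality for the $\ell_1$ error of the MDS. The argument needs no external oracle inequality, random matrix theorem or Gaussian approximation. In the logistic model, the main restriction is the original requirement that $U$ be Gaussian and independent of $(V,W)$.

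## Supplement

### A Proof of Theorem 1

The first lemma is a form of Bernstein's inequality.

**Lemma 1.** *Let $(x_i,x_i')$ be i.i.d. pairs with $\|x_1\|_\psi,\|x_1'\|_\psi\le M$ and $E(x_1x_1')^2\le q$, where $M,q>0$ are constants. For each constant $A>0$ and all large $n$,*
$$P\Big(\Big|\frac1n\sum_ix_ix_i'-Ex_1x_1'\Big|>Ar\Big)\le2p^{-A^2/(2q)+O(r)},$$
*uniformly over such pairs.*

*Proof.* Put $g=x_1x_1'$. Since $|g|\le(x_1^2+x_1'^2)/2$, we have $Ee^{|g|/M^2}\le2$. The inequality $e^y\le1+y+y^2/2+|y|^3e^{|y|}$ then gives, for $|t|\le1/(2M^2)$,
$$\log Ee^{tg}\le tEg+qt^2/2+C_M|t|^3.$$
Apply the exponential Markov inequality with $t=\pm Ar/q$, and use $nr^2=\log p$. ∎

Let $\hat\Gamma=W^TW/n$. Lemma 1 with a large $A$ and a union bound over the entries give
$$\|\hat\Gamma-\Gamma\|_{\max}=O_p(r).\tag{A.1}$$
Now let $\zeta$ be $U$ or $\xi$, and put $\sigma^2=E\zeta_1^2$. By (i)–(iii), $\sigma_\xi^2=\gamma_*^2\sigma_u^2+\sigma_\varepsilon^2$, and in both cases
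$$E(W_1\zeta_1)=0,\qquad\|\zeta_1\|_\psi\le(K+2)\sigma,\qquad E(W_{1j}^2\zeta_1^2)\le\nu\sigma^2.$$
Fix $A$ with $\sqrt{2\nu}<A<\liminf\eta/r$. Lemma 1 with $q=\nu$ and a union bound over $j$ give
$$\|W^T\zeta\|_\infty\le Anr\sigma\quad\text{w.h.p.}\tag{A.2}$$

**Lemma 2.** *Let Assumption 3.1 hold, and let $(Y,b_*,\zeta,\rho_*)$ be $(Z,\pi,U,\rho_2)$ or $(V,\vartheta,\xi,\rho_1)$. Then w.h.p. $Y\ne0$ and $(b_*,\rho_*)$ satisfies (2.5), so the MDS estimator $\tilde b$ exists. If moreover $s=\|b_*\|_0$ satisfies $sr\to0$, then*
$$\|\tilde b-b_*\|_1=O_p(\sigma sr),\qquad\|Y-W\tilde b\|_2=\sigma\sqrt n\,(1+o_p(1)).$$

*Proof.* We have $EY_1^2=b_*^T\Gamma b_*+\sigma^2=\sigma^2/\rho_*^2$. Hence $\rho_*\le1$ and $\|b_*\|_2=O(\sigma)$, so $Y_1/\sigma$ and $\zeta_1/\sigma$ have bounded fourth moments. By Chebyshev's inequality,
$$\rho_*^2\|Y\|_2^2,\quad Y^T\zeta,\quad\|\zeta\|_2^2\quad\text{all equal }n\sigma^2(1+o_p(1)).\tag{A.3}$$
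At $(b_*,\rho_*)$, the right side of the first constraint is $n\eta\sigma(1+o_p(1))$, so that constraint holds w.h.p. by (A.2). The right side of the second is at most $\rho_*^2\|Y\|_2^2/2$, so it holds w.h.p. by (A.3).

Work on this event. Put $h=(\tilde b-b_*)/\sigma$ and $L=\|h\|_1$, and let $S$ be the support of $b_*$. From $\|\tilde b\|_1\le\|b_*\|_1$ we get $\|h_{S^c}\|_1\le\|h_S\|_1$, and hence $L^2\le4s\|h\|_2^2$. Both $\tilde b$ and $b_*$ satisfy the first constraint, so
$$\|\hat\Gamma h\|_\infty\le\frac{2\eta\|Y\|_2}{\sigma\sqrt n}=O_p(r).$$
Together with (A.1), this gives
$$\kappa L^2\le4s\,h^T\Gamma h\le4s\big(L\|\hat\Gamma h\|_\infty+L^2\|\hat\Gamma-\Gamma\|_{\max}\big)\le O_p(sr)\,L(1+L).$$
Thus $L/(1+L)=O_p(sr)$. Since $sr\to0$, it follows that $L=O_p(sr)$.

Finally, $Y-W\tilde b=\zeta-\sigma Wh$, and the triangle inequality over the columns of $W$ gives
$$\|Wh\|_2\le L\max_j(n\hat\Gamma_{jj})^{1/2}=o_p(\sqrt n).$$
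The last claim now follows from (A.3). ∎

***Proof of Theorem 1.*** By Lemma 2, both programs are feasible w.h.p. Then (2.6) gives $\|W^Ta\|_\infty=O_p(\sqrt n\,r)$. By (v), $s_\pi r\to0$ and $s_\pi\sqrt n\,r^2\to0$. Lemma 2 for $Y=Z$ therefore yields
$$|T_n-U^Ta|\le\|\tilde\pi-\pi\|_1\|W^Ta\|_\infty=o_p(\sigma_u),\qquad\hat Q^{1/2}=\sigma_u(1+o_p(1)).\tag{A.4}$$
The unit vector $a$ is a function of $(V,W)$, so under $H_0$ it is independent of $U$. Hence $U^Ta/\sigma_u$ is exactly $N(0,1)$, and Slutsky's lemma completes the proof. ∎

### B Proof of Theorem 2

The derivation of (A.4) did not use $H_0$, so it suffices to show that $|U^Ta|/\sigma_u\to\infty$ in probability. Now $s=\|\vartheta\|_0=o(\sqrt n/\log p)$, and all of Lemma 2 applies to $Y=V$. With Chebyshev's inequality and (A.2), we get
$$U^T\hat e=U^T\xi-U^TW(\tilde\theta-\vartheta)=n\gamma_*\sigma_u^2+O_p\big(\sigma_u\sigma_\xi(\sqrt n+s\log p)\big).$$
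Dividing by $\sigma_u\|\hat e\|_2=\sigma_u\sigma_\xi\sqrt n\,(1+o_p(1))$ gives
$$U^Ta/\sigma_u=\delta\,(1+o_p(1))+O_p(1),\qquad\delta=\sqrt n\,\gamma_*\sigma_u/\sigma_\xi.$$
The result follows because $\delta^{-2}=n^{-1}+\sigma_\varepsilon^2/(n\gamma_*^2\sigma_u^2)\to0$. ∎

### C Proof of Proposition 1

**Step 1: the pilot.** Since $u_1=\dot f(\hat\beta^TX_1)\,(1,-\pi^T)X_1$ is almost surely nonzero, $\sigma_u>0$. Suppose that $\hat\beta\ne0$, and put $t=\hat\beta^TX_1$. Gaussian regression on $t$ gives $u_1=\dot f(t)(\mu t+g)$, with $g\sim N(0,\varsigma^2)$ independent of $t$.

Let $m=t\dot f(t)$ and $D=\sigma_u^2-\varsigma^2\dot f(t)^2$. As $u_1$ is Gaussian, conditioning on $t$ gives, for every $\ell$,
$$1=E\exp(\ell u_1-\ell^2\sigma_u^2/2)=E\exp(\ell\mu m-\ell^2D/2).$$
Let $\ell\to\infty$. If $\varsigma>4\sigma_u$, then $D<0$ for $t$ near zero, and the right side diverges by Fatou's lemma.

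If $\varsigma\le4\sigma_u$, then $4\dot f(t)=\cosh^{-2}(t/2)$ and $|t|\le|\sinh t|$ give
$$D\ge\sigma_u^2\tanh^2(t/2)\ge4\sigma_u^2m^2.$$
The integrand is then at most $\exp\{\mu^2/(8\sigma_u^2)\}$ and tends to zero almost surely, so the right side tends to zero. Both cases are impossible, and hence $\hat\beta=0$.

**Step 2: the conditions.** Now $(z_1,W_1^T)^T=X_1/4$ is Gaussian. So (i) holds with $\kappa=c/16$, $U$ is independent of $W$, and $\sigma_u^2\in[c/16,d/16]$. Moreover,
$$c\|\theta_*\|_2^2/16\le Ev_1^2\le\sigma_\xi^2/\rho_0^2=O(1).$$
Thus $\beta^T\Sigma\beta$ is bounded, and $\sigma_\varepsilon^2=E\dot f(\beta^TX_1)$ is bounded away from zero. Since $|\varepsilon_1|\le1$, we get $\|\varepsilon_1\|_\psi=O(\sigma_\varepsilon)$.

As functions of $|\beta^TX_1|$, the conditional moment $E(W_{1j}^2\mid\beta^TX_1)$ is nondecreasing and $E(\varepsilon_1^2\mid X_1)=\dot f(\beta^TX_1)$ is decreasing. Their covariance is therefore at most zero, which gives $E(W_{1j}^2\varepsilon_1^2)\le\Gamma_{jj}\sigma_\varepsilon^2$. With (2.1), this proves (ii).

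If $\beta_0=0$ and $H_0$ holds, the law of $y_1$ given $X_1$ depends only on $W_1$. Then $u_1$ is independent of $(y_1,W_1)$, which determines $v_1$. This proves (iii). ∎

Conditioning on $\mathcal D_1$ loses nothing. If the $u_i$ are assumed i.i.d. Gaussian unconditionally, then for every $x$,
$$\operatorname{Var}P(u_1\le x\mid\mathcal D_1)=\operatorname{Cov}(1_{\{u_1\le x\}},1_{\{u_2\le x\}})=0.$$
They are therefore also Gaussian given $\mathcal D_1$. Step 1 then makes the pilot almost surely constant, so the conditional and unconditional statements coincide.

## References

Candès E, Tao T (2007) The Dantzig selector: statistical estimation when p is much larger than n. Annals of Statistics 35(6):2313–2351

Koltchinskii V (2009) The Dantzig selector and sparsity oracle inequalities. Bernoulli 15(3):799–828

Ma R, Cai TT, Li H (2021) Global and simultaneous hypothesis testing for high-dimensional logistic regression models. Journal of the American Statistical Association 116(534):984–998

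Rudelson M, Zhou S (2013) Reconstruction from anisotropic random measurements. IEEE Transactions on Information Theory 59(6):3434–3447

Shah RD, Bühlmann P (2019) Double-estimation-friendly inference for high-dimensional misspecified models. arXiv:1909.10828

Shi Y, Li Z, Zhang Q (2022) Simultaneous inference in non-sparse high-dimensional linear models. arXiv:2210.09019

Shi Y, Zhang Q (2022) Single parameter inference of non-sparse logistic regression models. arXiv:2211.04725

van de Geer S, Bühlmann P (2009) On the conditions used to prove oracle results for the Lasso. Electronic Journal of Statistics 3:1360–1392

van de Geer S, Bühlmann P, Ritov Y, Dezeure R (2014) On asymptotically optimal confidence regions and tests for high-dimensional models. Annals of Statistics 42(3):1166–1202

Zhu Y, Bradic J (2016) Two-sample testing in non-sparse high-dimensional linear models. arXiv:1610.04580

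Zhu Y, Bradic J (2018a) Linear hypothesis testing in dense high-dimensional linear models. Journal of the American Statistical Association 113(524):1583–1600

Zhu Y, Bradic J (2018b) Significance testing in non-sparse high-dimensional linear models. Electronic Journal of Statistics 12(2):3312–3364
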